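\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ep}{\texttt{edge\_pushing}}
\DeclareMathOperator{\range}{range}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{Memory lower bounds for computing Hessians\\ by sweeps of a read-only tape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \ep\ algorithm of Gower and Mello computes a Hessian in one reverse sweep of a tape, keeping
about $s^2/2$ numbers when at most $s$ variables are live at a time. We show that further sweeps
hardly reduce this memory in the worst case. Our model admits every exact algorithm that sweeps a
read-only tape and updates real registers by smooth maps. For $n\le s/2$ independent variables and
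$p\le 2^{s/4-3}$, we construct a tape on which the computation of any $m$ entries of the upper
triangle of the Hessian, in $p$ reverse and $q$ forward sweeps, needs
$\Omega(\min\{s^2/\log 2p,\ ms/q\})$ registers. The tape has length $(ps)^{O(\log 2p)}$. For
$q\le m$, the better of \ep\ and the forward mode attains the bound within a factor $O(\log 2p)$.
In particular, a purely reverse method needs $2^{\Omega(K)}$ sweeps to save a large factor $K\le s$
in worst-case memory, even for one second derivative of a function of one variable.
\end{abstract}

\section{Introduction}

When a derivative computation does not fit in memory, the usual remedy in Automatic Differentiation
(AD) is to divide it among several sweeps. A Jacobian can be computed a few rows or a few columns at
a time, so that $p$ sweeps divide the working memory by about $p$~\cite{GW}. The same device spreads
the work over $p$ processors that need not communicate.

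Hessians are commonly obtained from Hessian-vector products~\cite{Christianson}, combined with graph
coloring in the sparse case~\cite{GPTW}. Each product records a directional derivative for every
node in a forward sweep and consumes these values in a reverse sweep. The \ep\ algorithm of Gower
and Mello~\cite{GM} adds nothing to the tape. It reads the tape once, backwards, and carries a
symmetric matrix $W$ of weights of nonlinear arcs. Wang, Gebremedhin and Pothen~\cite{WGP}
identified $W$ as the Hessian with respect to the live variables. If at most $s$ variables are live
at a time, the working memory is therefore $O(s^2)$, however long the tape is. Data structures for
$W$ were studied further by Petra et al.~\cite{PQLH}. Gower and Mello emphasize that their algorithm
is truly reverse, needs no preparatory run, and is a good candidate for parallelization. This
suggests a question: how much of $W$ could be saved by preparatory runs, by additional sweeps, or by
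independent processors?

The hardness results for Hessians that we know of concern operation counts. Martens, Sutskever and
Swersky~\cite{MSS} prove a superlinear size bound for bounded-depth circuits that compute the
diagonal, and Naumann and Burela~\cite{NB} show that optimal accumulation is NP-complete. We know of
no earlier lower bound on memory for several sweeps. The classical tool for algorithms with real
registers is the rank argument of Leontief~\cite{Leontief} and Abelson~\cite{Abelson}, which bounds
the number of reals that must cross a cut. It settles the case of a single sweep. For several sweeps
it says little, because $3s$ numbers sent forwards across a cut suffice for any one second
derivative.

We prove that, in the model of Definition~\ref{def:sweep}, computing $m$ linearly independent
Hessian quantities in $p$ reverse and $q$ forward sweeps can require
\begin{equation}\label{eq:intro}
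M\ \ge\ \min\left\{\frac{s^2}{128\log_2(8p)},\ \frac{ms}{16q}\right\}
\end{equation}
registers. This holds for $s\ge24$, $n\le s/2$ and $p\le2^{s/4-3}$, on a tape of length
$(ps)^{O(\log 2p)}$. The algorithm may know the computational graph in advance and may consult the
results of all earlier sweeps free of charge. The first term is the memory of \ep, up to a factor
$O(\log 2p)$. For $q\le m$, the second is the memory of the forward mode, up to a constant factor.
Thus no combination of forward and reverse sweeps is much better in the worst case than the better
of the two pure methods.

Two ideas in the proof come from elsewhere. The first is to list many independent instances, so that
the sweeps cannot remember all of them. It is used in the streaming lower bounds of Magniez, Mathieu
and Nayak~\cite{MMN} and Chakrabarti et al.~\cite{CCKM}, where the direction of the passes also
matters and the bound for $p$ passes decays like $1/p$. The second is to measure an iterated matrix
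product by the rank of a matrix that separates its odd factors from its even ones, as in the work of
Nisan and Wigderson~\cite{NW}. We link the two by a product formula for the derivative of an
arbitrary smooth sweep. The formula also shows that the levels of a nested computation must share
the available registers.

Section~\ref{sec:prelim} defines the model and recalls the upper bounds. The hard tapes are built in
Section~\ref{sec:graph}, and the product formula is derived in Section~\ref{sec:formula}.
Section~\ref{sec:bound} contains the lower bound, an example showing its accuracy, and the comparison
with \ep. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries: tapes and sweeps}\label{sec:prelim}

We follow the notation of~\cite{GM}. A function $f\colon\R^n\to\R$ is given by independent variables
$v_{1-n},\dots,v_0$ and unary or binary assignments $v_i=\phi_i(v_j)_{j\prec i}$, for
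$i=1,\dots,\ell$, with $f=v_\ell$. The real constants that occur in the $\phi_i$ are called
\emph{coefficients}. Evaluation at a point $x$ produces a \emph{tape} of length $\ell$. Its $i$th
record $\theta_i$ holds the coefficients of $\phi_i$, the values of its arguments and result, and
its first and second partial derivatives.

A node $j\le i$ is \emph{live} after step $i$ if it is independent, if it is the node $\ell$, or if
it has a successor greater than $i$. The \emph{width} of the tape is the largest number of nodes
that are live at the same time.

Let $\Sym_n$ be the space of symmetric $n\times n$ matrices, with inner product
$\langle U,V\rangle=\mathrm{tr}(UV)$. By \emph{$m$ Hessian quantities} we mean the numbers
$\langle C_e,f''(x)\rangle$, where $m\ge1$ and $C_1,\dots,C_m\in\Sym_n$ are fixed and linearly
independent. Examples are $m$ entries of the upper triangle, or the $n$ components of $f''u$ for a
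fixed $u\ne0$.

\begin{definition}\label{def:sweep}
Fix a computational graph, its operations and the point $x$, and let the coefficients range over a
nonempty open set. A \emph{sweep algorithm with memory $M$} performs $p$ reverse and $q$ forward
sweeps, in any fixed order. Sweep $a$ has a state $\sigma\in\R^M$, initially zero. On reading record
$i$ it executes
\[
\sigma\leftarrow\Psi_{a,i}(\sigma,\theta_i,\sigma^1,\dots,\sigma^{a-1}),
\]
where $\sigma^1,\dots,\sigma^{a-1}$ are the final states of the earlier sweeps. The output is a
function of $\sigma^1,\dots,\sigma^{p+q}$. All these maps are smooth ($C^\infty$) on open sets
containing the arguments that occur, and are otherwise arbitrary.
\end{definition}

The maps may depend on the graph, so sparsity detection and coloring are free. So are the work within
a step, the storage of final states and the storage of the output. Processors that make one sweep
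each and combine their results at the end are a special case. A reading head that turns around in the
middle of the tape is simulated by idling, at the price of one sweep per turn. Values that an
algorithm would write on the tape count towards $M$.

Some regularity assumption is needed, since otherwise one real number could encode the whole tape.
Smoothness does not exclude branching. A terminating program built from arithmetic operations and
comparisons has countably many execution paths, each followed on a semialgebraic set of coefficients
when the records are polynomial in them. By Baire's theorem one of these sets has an interior point.
Near that point the updates are fixed rational maps, and our lower bounds need correctness only on
some nonempty open set.

The two upper bounds against which we measure are known~\cite{GM,GW,WGP}.

\begin{proposition}\label{prop:upper}
On a tape of width $s$, one reverse sweep with memory $s(s+3)/2$ computes $f''$. Any $m$ quantities
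of the form $u^Tf''u'$ can be computed in $q\ge1$ forward sweeps with memory $3s\lceil m/q\rceil$.
\end{proposition}

\begin{proof}
Between two records, \ep\ needs only the adjoints $\bar v_j$ and the weights $w_{\{jk\}}$ for which
$j$ and $k$ are live. For the second claim, the chain rule propagates the three numbers
$u^T\nabla v_j$, $(u')^T\nabla v_j$ and $u^Tv_j''u'$ forwards, and they are needed only for live $j$.
Each sweep treats at most $\lceil m/q\rceil$ pairs $(u,u')$.
\end{proof}

\section{Nested computational graphs}\label{sec:graph}

The hard functions are quadratic forms, evaluated with the operations $av_j$, $v_j+av_k$ and
$v_jv_k$. Each coefficient $a$ occurs in exactly one operation. The graph $G(n,r,k,b,T)$ depends on
five positive integers, with $T\ge2$. It is assembled from \emph{segments}, each of which takes a
vector $y$ and adds quadratic forms in $y$ to accumulators $z_1,\dots,z_b$.

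\begin{itemize}
\item A segment of height $0$, or \emph{leaf}, takes $y\in\R^r$. For each $\mu\le\nu$ in turn, it
forms $y_\mu y_\nu$ and adds a multiple of it to every accumulator. Thus it adds
$\frac12y^TB_\beta y$ to $z_\beta$, and we identify its coefficients with
$(B_1,\dots,B_b)\in\Sym_r^b$.
\item A segment of height $h$, for $1\le h\le k$, is a list of $T$ \emph{units}. A unit computes
$y'=Ay\in\R^r$, with a matrix $A$ of its own, and then runs a segment of height $h-1$, its
\emph{child}, on $y'$. Here $y\in\R^r$ if $h<k$, and $y=x\in\R^n$ if $h=k$.
\item A \emph{block} starts $b$ new accumulators, runs $T$ segments of height $k$, and then adds
$w^Tz$ to a running total, with a vector $w\in\R^b$ of its own.
\item The whole program is a list of $T$ blocks, and $f$ is the final total.
\end{itemize}

A reverse sweep reads each child before the matrix $A$ that acts on it. A forward sweep reads the
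segments of each block before the vector $w$ that weights them. These two facts will produce the two
terms of~(\ref{eq:intro}).

At any time the live nodes are among the independent variables, the entries of at most $k$ vectors
$y'$, the accumulators, one product and the running total. Hence the width is at most
\begin{equation}\label{eq:width}
n+kr+b+2.
\end{equation}
If this number is at most $s$, the length is $O(s^3T^{k+2})$.

Write $Z$ for the coefficients of a segment, and $H_\beta(Z)$ for the Hessian of the form it adds to
$z_\beta$. Then $H_\beta=B_\beta$ for a leaf. A segment with children $Z_j$ and matrices $A_j$ has
\begin{equation}\label{eq:H}
H_\beta(Z)=\sum_{j=1}^T S(A_j)H_\beta(Z_j),\qquad\text{where } S(A)W=A^TWA.
\end{equation}
The coefficients of a block are written $(Y,w)$, where $Y$ lists its $T$ segments of height $k$. If
$H_\beta(Y)$ denotes the sum of their Hessians, the block contributes $\sum_\beta w_\beta H_\beta(Y)$
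to $f''$.

We evaluate at $x=0$. All the values $v_i$ then vanish, so every record is a fixed affine function of
the coefficient of its own operation, if it has one. A sweep therefore sees the coefficients one at a
time and nothing else. The choice of zero values is only a convenience. Adding to each operation the
constant that gives $v_i$ a prescribed value changes neither $f''$ nor this property of the records.

\section{A product formula for reverse sweeps}\label{sec:formula}

The rank of a continuous matrix function is constant on the open set where it is largest. We may
therefore make finitely many ranks constant by \emph{shrinking} the domain, which always means
passing to a nonempty open subset.

We begin with the sense in which a few numbers cannot remember a long list. Some item of the list can
be varied freely, and the effect on those numbers can be undone by the later items alone.

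\begin{proposition}\label{prop:comp}
Let $\Omega$ be a nonempty open subset of a product $\mathcal E_1\times\dots\times\mathcal E_T$ of
Euclidean spaces, let $\alpha\colon\Omega\to\R^D$ be smooth, and let $I\subseteq\{1,\dots,T\}$ have
more than $D$ elements. Then there are $j\in I$, fixed values $\xi^0_1,\dots,\xi^0_{j-1}$, a nonempty
open set $\mathcal U\subseteq\mathcal E_j$ and a smooth map
$\chi\colon\mathcal U\to\mathcal E_{j+1}\times\dots\times\mathcal E_T$ such that the points
\[
(\xi^0_1,\dots,\xi^0_{j-1},\,\xi,\,\chi(\xi)),\qquad \xi\in\mathcal U,
\]
lie in $\Omega$ and all have the same image under $\alpha$.
\end{proposition}

\begin{proof}
Let $\rho_j$ be the rank of the derivative of $\alpha$ with respect to $(\xi_j,\dots,\xi_T)$, and
shrink $\Omega$ so that every $\rho_j$ is constant. Since
$D\ge\rho_1\ge\dots\ge\rho_{T+1}=0$, some $j\in I$ has $\rho_j=\rho_{j+1}$. Choose $\xi^0\in\Omega$
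and fix its first $j-1$ components. As a function of the other components, $\alpha$ has constant
rank. Its level set through $\xi^0$ is thus a manifold, whose tangent space is the kernel of the
derivative. The equality $\rho_j=\rho_{j+1}$ says that this kernel projects onto $\mathcal E_j$. So
the projection of the level set to $\mathcal E_j$ is a submersion, and a smooth local section of it
gives $\chi$.
\end{proof}

A \emph{machine} on a segment is a reverse sweep of that segment alone. It has memory $M$, a fixed
initial state, and smooth updates whose only arguments are the state and the current record. Let
$\Theta(Z)$ be its final state, and $J(Z)$ the Jacobian of the final state with respect to the
initial state.

Applying Proposition~\ref{prop:comp} at every height singles out one leaf, for several machines at
once. Along a suitable family of coefficients, the influence of this leaf on each final state is a
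product in which every factor depends on just one matrix.

\begin{proposition}\label{prop:product}
Suppose that $P$ machines are defined on a nonempty open set $\Omega$ of coefficients of a segment of
height $h$, and that
\begin{equation}\label{eq:T1}
T\ge(PM+1)\bigl(P(M+M^2)+1\bigr).
\end{equation}
Then there are a leaf, matrices $A_1^0,\dots,A_h^0$ with open neighborhoods
$\Omega_1,\dots,\Omega_h$, and a continuous map
$Z\colon\Omega_1\times\dots\times\Omega_h\to\Omega$ with the following properties. In
$Z(A_1,\dots,A_h)$, the units containing the leaf have the matrices $A_1,\dots,A_h$, innermost first.
Moreover, for each machine:
\begin{enumerate}
\item[(a)] $\Theta(Z(A_1,\dots,A_h))$ is constant.
\item[(b)] At $Z(A_1,\dots,A_h)$, the partial derivative of $\Theta$ with respect to the coefficients
of the leaf is
\[
L_h(A_h)\cdots L_1(A_1)\,L_0,
\]
where $L_0$ is constant and $L_i(A_i)$ is an $M\times M$ matrix depending only on $A_i$.
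\item[(c)] There are subspaces $V_0=\R^M$, $V_i\subseteq\R^M$ and $N_i\subseteq V_{i-1}$, for
$1\le i\le h$, such that $\range L_i(A_i)\subseteq V_i$, the restriction of $L_i(A_i)$ to $N_i$ does
not depend on $A_i$, and $\dim N_i\ge\dim V_i$.
\item[(d)] $\range J(Z(A_1^0,\dots,A_h^0))\subseteq V_h$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $h$. For $h=0$, take any point of $\Omega$ and let $L_0$ be the derivative of
$\Theta$ there.

Let $h\ge1$, and number the units $1,\dots,T$ in the order in which the machines read them. For each
machine, let $\Pi_j$ be the Jacobian of its final state with respect to its state on entering unit
$j$. Thus $\Pi_1=J$, and we put $\Pi_{T+1}=I$. The chain rule gives
\[
\range\Pi_1\subseteq\range\Pi_2\subseteq\dots\subseteq\range\Pi_{T+1}.
\]
Shrink $\Omega$ so that all these matrices have constant rank, and put $D=P(M+M^2)$. The sum over the
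machines of the ranks of $\Pi_j$ is nondecreasing in $j$ and takes at most $PM+1$ values.
By~(\ref{eq:T1}), it is constant on $D+2$ consecutive indices. So there is $j_0$ such that, for every
machine and at every point of $\Omega$,
\begin{equation}\label{eq:ranges}
\range\Pi_{j_0}=\range\Pi_{j_0+1}=\dots=\range\Pi_{j_0+D+1}.
\end{equation}

Apply Proposition~\ref{prop:comp} with $I=\{j_0,\dots,j_0+D\}$, letting $\alpha$ list $\Theta$ and
$\Pi_{j_0}$ for all the machines. We obtain a unit $j\in I$ and fixed coefficients for the units read
before it. The child $Z'$ and the matrix $A$ of unit $j$ range over an open set, which we may take to
be a product $\Omega'\times\Omega_h$. The later units are given by $\chi(Z',A)$. Call the resulting
point $\widehat Z(Z',A)$. Every $\Theta$ and every $\Pi_{j_0}$ is constant on these points.

Each machine enters the child of unit $j$ in a fixed state, and so defines a machine on that child.
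The induction hypothesis, applied on $\Omega'$, supplies a leaf, a map $Z'(A_1,\dots,A_{h-1})$, and
the objects $L_i,V_i,N_i$ with $i<h$. Put $Z'_0=Z'(A_1^0,\dots,A_{h-1}^0)$ and choose any
$A_h^0\in\Omega_h$. Define
\[
Z(A_1,\dots,A_h)=\bigl(\text{the fixed units},\ Z'(A_1,\dots,A_{h-1}),\ A_h,\ \chi(Z'_0,A_h)\bigr).
\]
At $(A_1^0,\dots,A_h^0)$ this is $\widehat Z(Z'_0,A_h^0)\in\Omega$. It therefore lies in $\Omega$
once the neighborhoods $\Omega_i$ are small enough.

By (a) for the child, each machine leaves the child in the same state as it does for $Z'_0$. From
then on, its run on $Z(A_1,\dots,A_h)$ coincides with its run on $\widehat Z(Z'_0,A_h)$. This proves
(a). It also shows that the Jacobian of the final state with respect to the state on leaving the
child depends only on $A_h$. Call this Jacobian $L_h(A_h)$. Then (b) follows from the chain rule.

Let $Q$ be the Jacobian of the state across the fixed units $j_0,\dots,j-1$, with $Q=I$ if $j=j_0$.
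Let $J'$ be the Jacobian of the state across the child at $Z'_0$. Neither depends on $A_h$. At
$\widehat Z(Z'_0,A_h)$ we have
\[
\Pi_{j_0}=L_h(A_h)\,J'Q,
\]
and the left side does not depend on $A_h$ either. Set $V_h=\range\Pi_{j_0}$ and $N_h=\range(J'Q)$.
Then $N_h\subseteq V_{h-1}$, by (d) for the child. The restriction of $L_h(A_h)$ to $N_h$ is
independent of $A_h$ and maps $N_h$ onto $V_h$, so $\dim N_h\ge\dim V_h$. Since $L_h(A_h)$ is
$\Pi_{j+1}$ times the Jacobian across the records of $A_h$, its range lies in $\range\Pi_{j+1}$,
which equals $V_h$ by~(\ref{eq:ranges}). This proves (c). Finally, (d) holds because
$\range\Pi_1\subseteq\range\Pi_{j_0}$.
\end{proof}

Property (c) is what makes the heights compete for memory. A change in $A_i$ acts only on the
quotient $V_{i-1}/N_i$, and the dimensions $d_i$ of these quotients satisfy
\begin{equation}\label{eq:telescope}
\sum_{i=1}^h d_i\ \le\ \sum_{i=1}^h(\dim V_{i-1}-\dim V_i)\ \le\ M.
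\end{equation}

\section{A lower bound for sweep algorithms}\label{sec:bound}

\subsection{Development}

Consider a sweep algorithm with $p\ge1$ that computes $m$ Hessian quantities on $G(n,r,k,b,T)$. Let
$\mathcal C$ be the span of $C_1,\dots,C_m$. For $c=(c_1,\dots,c_b)\in\mathcal C^b$ and a segment $Z$
of height $k$, put
\[
g_c(Z)=\sum_{\beta=1}^b\langle c_\beta,H_\beta(Z)\rangle,
\]
and define $g_c(Y)$ in the same way. Differentials of scalar functions are regarded as row vectors.

The first step removes both the forward sweeps and the dependence of one sweep on another. The
forward sweeps can account for at most $qM$ of the $bm$ dimensions of $\mathcal C^b$.

\begin{proposition}\label{prop:reduce}
Suppose that
\begin{equation}\label{eq:T2}
T>(p+q)M\qquad\text{and}\qquad T>pbM+(bm)^2.
\end{equation}
Then there are a subspace $\mathcal K\subseteq\mathcal C^b$ with $\dim\mathcal K\ge bm-qM$, and
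$P=pb$ machines with memory $M$ on a segment of height $k$, such that
\begin{equation}\label{eq:factor}
g_c(Z)=\psi_c\bigl(\Theta_1(Z),\dots,\Theta_P(Z)\bigr)\qquad\text{for all } c\in\mathcal K
\end{equation}
on a nonempty open set. The functions $\psi_c$ are smooth and depend linearly on $c$.
\end{proposition}

\begin{proof}
Number the blocks in forward order, and apply Proposition~\ref{prop:comp} to the list of all $p+q$
final states. We obtain a block whose coefficients $(Y,w)$ range over an open product
$\mathcal Y\times\mathcal W$. The blocks before it are fixed, the blocks after it depend smoothly on
$(Y,w)$, and all final states are constant. On this family of tapes, the updates of each sweep are
therefore fixed functions of its state and the current record.

Each forward sweep enters the chosen block in a fixed state and reads $Y$ before $w$. Its state on
leaving $Y$ is thus a function of $Y$ alone. Let $\mathcal F(Y)$ be the span of the rows of the
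derivatives of these $q$ functions, so that $\dim\mathcal F(Y)\le qM$.

A reverse sweep $a$ enters $Y$ in a state $\tau_a(Y,w)$ that depends smoothly on $(Y,w)$. Let
$\Gamma_a(\tau,Y)$ be the state in which it leaves $Y$ when it enters in state $\tau$. Let
$\mathcal R(Y,w)$ be the span of the rows of the $p$ matrices $\partial_Y\Gamma_a(\tau,Y)$, evaluated
at $\tau=\tau_a(Y,w)$.

At a tape of the family, take the partial derivative of the $e$th output with respect to $Y$, holding
all other coefficients fixed. Since the algorithm is correct on an open set, this derivative is
$dg_c(Y)$ with $c=(w_1C_e,\dots,w_bC_e)$. By the chain rule it is also a sum with one term for each
sweep. The term for a sweep is the derivative of the output with respect to the state in which that
sweep leaves $Y$, times the derivative of this state with respect to $Y$. In the second factor, the
entering state and the earlier final states are held fixed. Hence
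\[
dg_c(Y)\in\mathcal F(Y)+\mathcal R(Y,w).
\]

Choose a basis $w^1,\dots,w^b$ of $\R^b$ inside the open set $\mathcal W$, and put
$\mathcal R(Y)=\sum_\beta\mathcal R(Y,w^\beta)$. The elements $c$ obtained from these vectors and
from $C_1,\dots,C_m$ span $\mathcal C^b$. So $dg_c(Y)\in\mathcal F(Y)+\mathcal R(Y)$ for every
$c\in\mathcal C^b$, and the subspace
\[
\mathcal K(Y)=\{c\in\mathcal C^b : dg_c(Y)\in\mathcal R(Y)\}
\]
has codimension at most $qM$. Shrink $\mathcal Y$ so that first $\mathcal R(Y)$ and then
$\mathcal K(Y)$ has constant dimension. The orthogonal projector of $\mathcal C^b$ onto
$\mathcal K(Y)$ is then smooth in $Y$.

Now number the $T$ segments of $Y$ in the order in which a reverse sweep reads them. Apply
Proposition~\ref{prop:comp} again, this time to the projector together with the $pb$ states
$\tau_a(Y,w^\beta)$. We obtain a segment $Z$ that ranges over an open set, while the segments read
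before it are fixed, these $pb$ states are constant, and $\mathcal K(Y)$ is a constant subspace
$\mathcal K$. For $w=w^\beta$, sweep $a$ thus enters $Z$ in a fixed state. This defines one machine
for each pair $(a,\beta)$. Write $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_P)$ for their final
states.

The derivative of $\Gamma_a$ with respect to $Z$ is a matrix times the derivative of the
corresponding final state. Also, $g_c(Y)$ is the sum of the values of $g_c$ on the segments of $Y$.
Restricting the relation $dg_c(Y)\in\mathcal R(Y)$ to the coordinates of $Z$, we find that $dg_c(Z)$
lies in the row space of $d\boldsymbol\Theta(Z)$ for all $c\in\mathcal K$. By the constant rank
theorem, on a smaller open set there are coordinates in which $\boldsymbol\Theta$ is a coordinate
projection of a box. There $g_c$ depends only on the retained coordinates, which
gives~(\ref{eq:factor}). We choose $\psi_c$ for $c$ in a basis of $\mathcal K$ and extend linearly.
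\end{proof}

The product formula turns~(\ref{eq:factor}) into an identity between matrix products. Comparing ranks
in this identity gives the main inequality.

\begin{proposition}\label{prop:main}
Let $k$ be odd, $p\ge1$, $q\ge0$, $s\ge n+kr+b+2$ and $T\ge6p^2s^8$, and put $R=r(r+1)/2$. Suppose
that a sweep algorithm with $p$ reverse sweeps, $q$ forward sweeps and memory $M$ computes $m$
Hessian quantities on $G(n,r,k,b,T)$ at $x=0$, for all coefficients in some nonempty open set. Then
\begin{equation}\label{eq:main}
q\,\frac{M}{bm}+p\left(\frac{M}{kR}\right)^{k}\ \ge\ 1.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $qM<bm$ and $M<kR$. Then $M\le s^2$, $qM<bm\le s^3$ and $P=pb\le ps$. The right side
of~(\ref{eq:T1}) is at most $2ps^3\cdot3ps^5\le T$, and~(\ref{eq:T2}) holds as well. Apply
Proposition~\ref{prop:reduce}, and then Proposition~\ref{prop:product} with $h=k$ to the resulting
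machines. A superscript $a$ now indicates the machine.

Differentiate~(\ref{eq:factor}) with respect to the selected leaf, in a direction
$U=(U_1,\dots,U_b)\in\Sym_r^b$, at the point $Z(A_1,\dots,A_k)$. By (a), the derivative of $\psi_c$
is evaluated at a point that does not depend on the $A_i$. So~(\ref{eq:H}) and (b) give
\begin{equation}\label{eq:identity}
\sum_{\beta=1}^b\langle c_\beta,\,S(A_k)\cdots S(A_1)U_\beta\rangle
=\sum_{a=1}^P\lambda^a(c)\,L^a_k(A_k)\cdots L^a_1(A_1)L^a_0U
\end{equation}
for all $c\in\mathcal K$ and $A_i\in\Omega_i$, where the row vectors $\lambda^a(c)$ depend only on
$c$.

\emph{Extension to arbitrary linear maps.} Let $\mathcal L_i$ be the space of linear maps from
$\Sym_r$ to $\Sym_r$ if $i<k$, and from $\Sym_r$ to $\Sym_n$ if $i=k$. We claim that the differences
$S(A)-S(A_i^0)$, for $A\in\Omega_i$, span $\mathcal L_i$. Suppose that a linear functional $\omega$
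vanishes on them. Then $\omega(S(A))$ is a homogeneous quadratic polynomial in $A$ that is constant
on an open set, so it is identically zero. For $A=yu^T$ we have $S(A)W=\langle yy^T,W\rangle\,uu^T$,
and these maps span $\mathcal L_i$. Hence $\omega=0$, as claimed.

Choose a basis of $\mathcal L_i$ consisting of such differences. Let $\Lambda_i^a$ be the linear map
on $\mathcal L_i$ that sends each basis element $S(A)-S(A_i^0)$ to $L_i^a(A)-L_i^a(A_i^0)$. Taking
differences in each of the variables $A_1,\dots,A_k$ in~(\ref{eq:identity}), and then linear
combinations, we obtain
\begin{equation}\label{eq:linear}
\sum_{\beta=1}^b\langle c_\beta,\,S_k\cdots S_1U_\beta\rangle
=\sum_{a=1}^P\lambda^a(c)\,\Lambda^a_k(S_k)\cdots\Lambda^a_1(S_1)L^a_0U
\end{equation}
for all $S_i\in\mathcal L_i$. By (c), every matrix $\Lambda_i^a(S_i)$ has its range in $V_i^a$ and
vanishes on $N_i^a$.

\emph{The rank of the left side.} Let $\mathcal X\subseteq\R^b$ be the span of the vectors
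$(\langle c_\beta,F\rangle)_{\beta=1}^b$, for $c\in\mathcal K$ and $F\in\Sym_n$, and let
$b'=\dim\mathcal X$. Identifying $\mathcal C^b$ with $\R^b\otimes\mathcal C$, we have
$\mathcal K\subseteq\mathcal X\otimes\mathcal C$. Therefore
\begin{equation}\label{eq:bprime}
b'\ge b-qM/m.
\end{equation}
Choose pairs $(c^\gamma,F^\gamma)$, for $1\le\gamma\le b'$, whose vectors form a basis of
$\mathcal X$. Choose $\eta^1,\dots,\eta^{b'}\in\R^b$ such that
$\sum_\beta\eta^\delta_\beta\langle c^\gamma_\beta,F^\gamma\rangle$ is $1$ for $\gamma=\delta$ and
$0$ otherwise. Let $E_1,\dots,E_R$ be an orthonormal basis of $\Sym_r$. In~(\ref{eq:linear}),
substitute
\[
U_\beta=\eta_\beta^\delta E_{\mu_1},\qquad
S_iW=\langle E_{\nu_i},W\rangle E_{\mu_{i+1}}\quad(1\le i<k),\qquad
S_kW=\langle E_{\nu_k},W\rangle F^\gamma,\qquad c=c^\gamma.
\]
The left side becomes $1$ if $\gamma=\delta$ and $\mu_i=\nu_i$ for all $i$, and $0$ otherwise.
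Arrange the indices in $k+1$ groups, numbered from $0$ to $k$:
\[
(\delta,\mu_1),\quad(\nu_1,\mu_2),\quad\dots,\quad(\nu_{k-1},\mu_k),\quad(\nu_k,\gamma).
\]
Regard both sides of~(\ref{eq:linear}) as matrices, with rows indexed by the even groups and columns
by the odd groups. This separates each $\mu_i$ from $\nu_i$. Since $k$ is odd, it also separates
$\delta$ from $\gamma$. The left side is thus a permutation matrix, of rank $b'R^k$.

\emph{The rank of the right side.} Fix a machine and omit its superscript. For $1\le i\le k$, choose
an $M\times M$ matrix $\pi_i$ of rank $d_i=\dim(V_{i-1}/N_i)$ such that $\pi_iv-v\in N_i$ for all
$v\in V_{i-1}$. In~(\ref{eq:linear}), the matrix $\Lambda_i(S_i)$ is applied to a vector of
$V_{i-1}$, and it vanishes on $N_i$. So the term of this machine equals
\[
\lambda(c)\,\Lambda_k(S_k)\,\pi_k\,\Lambda_{k-1}(S_{k-1})\,\pi_{k-1}\cdots
\Lambda_1(S_1)\,\pi_1L_0U.
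\]
Write each $\pi_i$ as a sum of $d_i$ matrices of rank one and expand. The result is a sum of
$d_1\cdots d_k$ products of $k+1$ scalars, in which each scalar depends on a single group of indices.
Each such product is a matrix of rank at most one. By~(\ref{eq:telescope}) and the inequality between
the arithmetic and geometric means, $d_1\cdots d_k\le(M/k)^k$.

Summing over the $pb$ machines gives $b'R^k\le pb\,(M/k)^k$. Together with~(\ref{eq:bprime}), this
is~(\ref{eq:main}).
\end{proof}

\subsection{Example}\label{sec:example}

The exponent $k$ in~(\ref{eq:main}) reflects the actual behavior of these graphs. Take $n=m=b=1$ and
$q=0$, so that the task is to find one second derivative by reverse sweeps. Let $p=t^{2k}$, where $t$
divides $r$, and put $d=r/t$.

An $r\times r$ matrix is the sum of $t^2$ matrices, each of which retains one $d\times d$ submatrix
and is zero elsewhere. Insert this decomposition into~(\ref{eq:H}) at each of the heights
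$0,\dots,k-1$. By linearity, $f''$ becomes a sum of $t^{2k}$ terms, one for each choice of a
submatrix at every height. One reverse sweep computes one term. It keeps the chosen submatrix of the
partial sum at each height, which takes $kd^2$ numbers. While reading a matrix $A$, it saves the two
submatrices of $A$ that connect the choices at the adjacent heights, which takes at most $2d^2$
numbers. It also keeps $w$ and a running total.

For $k$ and $T$ as in Proposition~\ref{prop:main}, the least possible memory $M$ therefore satisfies
\[
\frac k2\cdot\frac{r^2}{p^{1/k}}\ \le\ M\ \le\ (k+2)\,\frac{r^2}{p^{1/k}}+2.
\]
With one level of nesting, memory falls like $1/p$, as it does for Jacobians. With three levels it
falls only like $p^{-1/3}$. The two bounds differ by at most an absolute constant factor for every
odd $k$.

\subsection{\ep\ memory bounds}

It remains to choose the parameters for a given width. The term $ms/(16q)$ is read as $+\infty$ when
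$q=0$.

\begin{corollary}\label{cor:general}
Let $s\ge24$, $1\le n\le s/2$ and $p\ge1$.
\begin{enumerate}
\item[(i)] For every odd $k\le s/4$, there is a graph with $n$ independent variables, width at most
$s$ and length $(ps)^{O(k)}$ with the following property. Every sweep algorithm that computes $m$
Hessian quantities on it at $x=0$, in $p$ reverse and $q$ forward sweeps, has memory
\[
M\ge\min\left\{\frac{s^2}{64k\,(2p)^{1/k}},\ \frac{ms}{16q}\right\}.
\]
\item[(ii)] If $p\le2^{s/4-3}$, there is such a graph, of length $(ps)^{O(\log2p)}$, for which
\[
M\ge\min\left\{\frac{s^2}{128\log_2(8p)},\ \frac{ms}{16q}\right\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $r=\lfloor s/(4k)\rfloor$, $b=\lceil s/8\rceil$ and $T=6p^2s^8$. The number
in~(\ref{eq:width}) is at most $7s/8+3\le s$. Since $r\ge s/(8k)$ and $r+1\ge s/(4k)$, we have
$kR\ge s^2/(64k)$. One of the two terms in~(\ref{eq:main}) is at least $1/2$. Hence
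$M\ge bm/(2q)$ or $M\ge kR\,(2p)^{-1/k}$, which proves (i). For (ii), let $k$ be the least odd
integer with $k\ge\log_2(2p)$. Then $k\le\log_2(8p)\le s/4$ and $(2p)^{1/k}\le2$.
\end{proof}

For quantities of the form $u^Tf''u'$ and $q\le m$, Proposition~\ref{prop:upper} gives memory at most
\[
\min\left\{\frac{s(s+3)}2,\ \frac{6ms}q\right\}
\]
on every tape of width $s$. Part (ii) therefore determines the worst-case memory within a factor
$O(\log2p)$, and within a constant factor when $p$ is bounded. We record four special cases.

\begin{corollary}\label{cor:cases}
The following hold for sweep algorithms on tapes of width at most $s$, where $s\ge24$.
\begin{enumerate}
\item[(i)] For $n\le s-4$, a single reverse sweep needs worst-case memory at least
$\binom{s-n-2}{2}$ to compute even one entry of $f''$. Thus \ep\ has the optimal leading constant
when $n=o(s)$.
\item[(ii)] Let $1\le K\le s$. If $p$ reverse sweeps with memory at most $s^2/K$, and no forward
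sweeps, suffice to compute $f''$ on every tape with $n=1$, then $p\ge2^{K/128-3}$.
\item[(iii)] For all fixed $C,\varepsilon>0$, there are tapes with $n=1$ and length polynomial in $s$
on which any algorithm that computes $f''$ with at most $s^C$ reverse sweeps and no forward sweeps
needs memory $\Omega(s^{2-\varepsilon})$.
\item[(iv)] For $n=\lfloor s/2\rfloor$ and any fixed number of sweeps in both directions, a single
product $f''u$ with $u\ne0$ needs memory $\Omega(s^2)$, on tapes of length polynomial in $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), put $k=b=p=1$, $q=0$ and $r=s-n-3$ in Proposition~\ref{prop:main}. Statement (ii) is
immediate if $p>2^{s/4-3}$, and otherwise follows from Corollary~\ref{cor:general}(ii). For (iii),
use Corollary~\ref{cor:general}(i) with $p=\lfloor s^C\rfloor$ and a fixed odd $k\ge C/\varepsilon$.
For (iv), use it with $k=1$ and $m=n$. The $n$ components of $f''u$ are linearly independent
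quantities, because $H\mapsto Hu$ maps $\Sym_n$ onto $\R^n$.
\end{proof}

\section{Conclusions and future research}\label{sec:concl}

On a read-only tape, the matrix of nonlinear arcs kept by \ep\ is close to the least that an exact,
smooth reverse method can keep in the worst case. A preparatory run saves at most a constant factor.
Dividing the work among $p$ reverse sweeps, or among $p$ processors that each make one reverse sweep
and communicate only at the end, saves at most a factor $O(\log2p)$ in the range of
Corollary~\ref{cor:general}(ii). With a bounded number of sweeps in both directions and
$n=\lfloor s/2\rfloor$, one Hessian-vector product already needs the order of memory in which \ep\
computes the entire Hessian.

The hypotheses indicate where savings remain possible. One may write on the tape, as the usual
Hessian-vector routines do, or restart forward sweeps many times, as checkpointing
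does~\cite{Griewank}. One may let processors communicate during a sweep, or accept a randomized
estimate, as curvature propagation does~\cite{MSS}. Our tapes are also very long, so the bounds do
not predict the behavior of a particular application. Some growth of the length with $p$ is
unavoidable. Indeed, \ep\ creates at most $3\ell$ nonlinear arcs, and the contribution of each can be
computed in a reverse sweep of its own, with memory $O(s)$, from the gradients of its two endpoints.

We leave two questions open. The first is whether the factor $\log 2p$ can be removed. The
construction of Section~\ref{sec:example} suggests that this would take a different family of graphs.
The second is how short a tape can be while still forcing nearly quadratic memory against $p$ reverse
sweeps.

\end{document}
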